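\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\inv}{^{\mathrm{i}}}
\newcommand{\X}{^{\mathrm{X}}}
\DeclareMathOperator{\loss}{loss}

\title{Universality of conformal prediction\\for adaptively chosen labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk has shown that replacing an e-predictor valid for IID data by a conformal one costs at most a factor of $\e$ on average over false labels, provided the labels are chosen without looking at the training set. We ask what happens when their choice may depend on $s$ training examples. We find the worst-case cost exactly; it tends to $\e^{s+1}$, so universality is lost. More data restore it. If the predictor needs $n$ training examples and $N$ are available, the cost passes from $\infty$ to $1$ at the sharp threshold $N\sim n\sqrt{s/\ln s}$. For all labels at once, the threshold is $N\sim n^2/(2\ln n)$. We also show that conformal predictors can reproduce the mean e-values of every IID-valid predictor with vanishing relative error if and only if $N\gg n^{3/2}$. Even attaining a constant fraction of those means requires $N$ of order at least $n^{4/3}$.
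\end{abstract}

\section{Introduction}

Conformal predictors are valid for all exchangeable data. A predictor that only has to be valid under randomness, i.e., for IID data, has more freedom, and a universality theorem says that this freedom is worth little. The first such theorem is due to Nouretdinov, V'yugin, and Gammerman \cite{NVG}. Vovk \cite[Theorem~5]{V} obtained a version with an explicit constant: a randomness e-predictor that ignores the order of the training examples can be made conformal so that the mean ratio of the old e-value of a false label to the new one is at most $\e\approx2.72$.

In that theorem the false label is drawn from a Markov kernel that sees the test example and nothing else. However, the labels that matter to a user usually depend on the training set. Examples are the runner-up class, a label just outside the prediction interval, and the label on which the two predictors disagree most. The question of this paper is how much is lost when the kernel sees $s$ training examples, and how many additional examples make up for the loss.

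The first part has an exact answer: each example seen by the kernel costs one more factor close to $\e$. For the second part, suppose the randomness predictor needs $n$ training examples and we have $N$. As $n$, $s$, and $N/n$ grow, the worst-case loss is, to within a constant factor,
\begin{equation}\label{eq:law}
  1+\frac nN\exp\left((1+o(1))\frac{sn^2}{2N^2}\right).
\end{equation}
Thus seeing $s$ examples, which costs about $\e^{s}$ when $N=n$, now contributes an exponent of only $\frac s2(n/N)^2$.

The closest earlier results are in \cite[Sect.~4]{V}, where covering all labels at once is shown to cost a factor proportional to the number of labels when $N=n$. We borrow two ideas from \cite{V}: imitating a changed label by a slightly perturbed IID distribution, and letting a false label encode training data. Further comparisons of conformal and randomness predictors on a common training set are in \cite{V1,V3}. The recent treatment of universality in \cite{TBR} concerns predictors that are already valid under exchangeability.

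Our main tool, Lemma~\ref{lem:main}, bounds the mean of a randomness e-variable on a random subsample of a partly IID and partly arbitrary data sequence. When all the data are arbitrary, this is the classical comparison of sampling with and without replacement \cite{F,DF}, which gives a vanishing loss only for $N\gg n^2$. Partly arbitrary samples are studied in robust statistics \cite{CHLLN}, and Blanc and Valiant \cite{BV} show that subsampling reduces them to contaminated IID samples. Their bounds are additive and concern bounded statistics. We need multiplicative bounds with the right constant in the exponent, since randomness e-values can be exponentially large.

Section~\ref{sec:def} contains the definitions and Sect.~\ref{sec:main} the main results. Section~\ref{sec:app} applies the method to classification, p-values, and mean e-values, and Sect.~\ref{sec:concl} lists what remains open. Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:general} shows that the main thresholds persist for predictors that may use the order of the training examples.

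We write $(a)_k:=a(a-1)\cdots(a-k+1)$ and use the conventions $0/0:=0$ and $0^0:=1$.

\section{Definitions}\label{sec:def}

Our terminology is that of \cite{V}. An \emph{example} $z=(x,y)$ is an element of $\ZZ:=\XX\times\YY$, where the object space $\XX$ and the label space $\YY$ are measurable spaces. A measurable function $E:\ZZ^m\to[0,\infty]$ is a \emph{randomness e-variable} if $\int E\dd Q^m\le1$ for all probability measures $Q$ on $\ZZ$. (Taking for $Q$ an empirical measure shows that $E$ is finite.) Let $E\inv$ be the average of $E$ over all permutations of its arguments. We call $E$ an \emph{exchangeability e-variable} if $E\inv\le1$. In particular, $E\X:=E/E\inv$ is one.

When the last argument is the test example and the others are training examples, we say \emph{e-predictor} for e-variable. A large value of $E(z_1,\dots,z_n,x,y)$ is evidence that $y$ is not the label of $x$. An e-predictor is \emph{train-invariant} if it is symmetric in the training examples. The \emph{conformal} e-predictors are the train-invariant exchangeability e-predictors. A conformal e-predictor $E'$ for $N$ training examples satisfies
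\begin{equation}\label{eq:cap}
  E'\le N+1,
\end{equation}
since $N!$ of the $(N+1)!$ permutations leave its value unchanged.

Let $E$ be a randomness e-predictor for $n\ge1$ training examples, and let $N\ge n$. Throughout,
\[
  \ell:=N-n,\qquad \tau:=\frac{n+1}{N+1}.
\]
The train-invariant way of applying $E$ to $N$ training examples is to average it over subsamples (subagging \cite{BY}):
\[
  \bar E(z_1,\dots,z_N,z):=\frac1{(N)_n}\sum_{i_1,\dots,i_n}E(z_{i_1},\dots,z_{i_n},z),
\]
where $i_1,\dots,i_n$ are distinct elements of $\{1,\dots,N\}$. This is again a randomness e-predictor. Set $U:=\bar E\inv$; equivalently, $U$ is the average of $E$ over all ordered $(n+1)$-tuples of distinct positions in $(z_1,\dots,z_N,z)$. Then $\bar E\X=\bar E/U$ is a conformal e-predictor, and $\bar E/\bar E\X\le U$.

A Markov kernel $B$ from $\ZZ^{N+1}$ to $\YY$ is \emph{$s$-adaptive}, where $0\le s\le N$, if it depends only on the test example and on the training examples in some fixed set of $s$ positions. For two e-predictors $F$ and $F'$ on $\ZZ^{N+1}$, set
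\[
  \loss_s(F,F'):=\sup_{B,Q}\;\Ex\int
  \frac{F(z_1,\dots,z_N,x_{N+1},y)}{F'(z_1,\dots,z_N,x_{N+1},y)}
  \,B(\mathrm{d}y\mid z_1,\dots,z_{N+1}),
\]
where $B$ is $s$-adaptive and the examples $z_i=(x_i,y_i)$ are drawn independently from $Q$. In other words, the integral divided by $\loss_s(F,F')$ is always a randomness e-variable. The kernels of \cite{V} are those with $s=0$. For $s=N$ and finite $\YY$, we obtain the worst-case expectation of the maximum of the ratio over all labels. The quantity we study is
\[
  \rho(n,N,s):=\sup_{\XX,\YY,E}\;\inf_{E'}\;\loss_s(\bar E,E'),
\]
where $E$ ranges over the randomness e-predictors for $n$ training examples and $E'$ over the conformal e-predictors for $N$ training examples. Always $\rho\ge1$: take $E=1$, let $B$ return the true label, and apply Jensen's inequality.

\section{Main results}\label{sec:main}

\subsection{The price of looking at the training set}

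We begin with the case where there are no additional examples.

\begin{theorem}\label{thm:exact}
For $0\le s\le n$,
\[
  \rho(n,n,s)=\prod_{j=n-s}^{n}\left(1+\frac1j\right)^j,
\]
where the factor for $j=0$ is $1$.
\end{theorem}

For fixed $s$ the product increases to $\e^{s+1}$ as $n\to\infty$. The case $s=0$ corresponds to Theorems~5 and~6 of \cite{V}. So the constant $\e$ there is the price of one example, the test example, and every other example shown to the kernel has asymptotically the same price.

\subsection{Restoring universality with additional examples}

The next theorem also contains \cite[Theorem~5]{V}, as the case $N=n$, $s=0$ (see Appendix~\ref{app:general} for predictors that are not train-invariant).

\begin{theorem}\label{thm:upper}
For each randomness e-predictor $E$ and $0\le s\le N$,
\begin{equation}\label{eq:upper}
  \loss_s(\bar E,\bar E\X)\le1-\tau+\e\tau\exp\left(\frac{sn^2}{(2\ell+1)(\ell+1)}\right).
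\end{equation}
\end{theorem}

To see where the exponent comes from, freeze the $s$ examples seen by $B$. A subsample of size $n$ resembles an IID sample from a mixture of $Q$ and the uniform distribution on the frozen examples. It differs from one mainly in never repeating a frozen example. It contains about $k=sn/N$ of them, and $k$ independent draws from $s$ items are distinct with probability about $\exp(-k^2/(2s))$. The reciprocal of this probability is the most that a randomness e-variable can gain. The factor $\tau$ is the fraction of subsamples in $U$ that contain the test example.

No other conformal predictor does substantially better.

\begin{theorem}\label{thm:lower}
For $N\ge2$ and $1\le s\le N$,
\begin{equation}\label{eq:lower}
  \rho(n,N,s)\ge\left(1+\frac1n\right)^n\tau\exp\left(\frac{(s-1)n(n-1)}{2N(N-1)}\right).
\end{equation}
\end{theorem}

In the examples proving Theorems~\ref{thm:exact} and~\ref{thm:lower}, the spaces are finite, the chosen label is always false, and the ratio reaches the stated value with probability arbitrarily close to $1$. The loss is therefore not an effect of rare events.

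Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:law}. They also locate, with its leading constant, the sample size at which universality returns.

\begin{corollary}\label{cor:threshold}
Fix $\epsilon\in(0,1)$, and let $n,s\to\infty$ with $N\ge\max(n,s)$. Then
\[
  \rho(n,N,s)\to
  \begin{cases}
    1&\text{if }N\ge(1+\epsilon)\,n\sqrt{s/\ln s},\\
    \infty&\text{if }N\le(1-\epsilon)\,n\sqrt{s/\ln s}.
  \end{cases}
\]
In particular, the threshold is $N\sim n^{3/2}/\sqrt{\ln n}$ for $s=n$ and $N\sim n^2/(2\ln n)$ for $s=N$.
\end{corollary}

The case $s=n$ covers every label chosen on the basis of the prediction that $E$ makes from the original $n$ examples. The case $s=N$ covers all labels simultaneously, however many there are. Above the threshold even the factor $\e$ disappears.

\section{Applications and further optimality results}\label{sec:app}

\subsection{Classification and p-values}

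So far the data have been IID, and the bounds could fail on an exceptional set of training sequences. There are no exceptions among the original $n+1$ examples once the parameter
\[
  v:=(n+1)^3/\ell^2
\]
is small, i.e., once $\ell\gg n^{3/2}$.

\begin{theorem}\label{thm:moments}
Let $E$ be a randomness e-predictor and $\ell\ge1$. Fix arbitrary $z_1,\dots,z_n,z$, and draw $z_{n+1},\dots,z_N$ independently from any $Q$. For each integer $r\ge1$,
\[
  \Ex\,U(z_1,\dots,z_N,z)^r\le\exp\bigl(r(r+1)v/4\bigr).
\]
Consequently, if $2\le|\YY|<\infty$, then for each test object $x$,
\begin{equation}\label{eq:class}
  \Ex\max_{y\in\YY}U(z_1,\dots,z_N,x,y)\le\exp\left(v/2+\sqrt{v\ln|\YY|}\right).
\end{equation}
\end{theorem}

For $N=n$ the corresponding factor in \cite[Sect.~4]{V} is about $\e|\YY|$, and it holds only on average over IID data. With $1000$ labels and $\ell\ge10(n+1)^{3/2}$, the bound \eqref{eq:class} is below $1.31$.

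Since the original examples are arbitrary, we can pass to p-values without calibration. Let $P:\ZZ^{n+1}\to[0,1]$ be a \emph{randomness p-predictor}: $Q^{n+1}(P\le\alpha)\le\alpha$ for all $Q$ and $\alpha\in(0,1]$. Let $P'(z_1,\dots,z_N,z)$ be the fraction of ordered $(n+1)$-tuples of distinct positions in $(z_1,\dots,z_N,z)$ on which $P$ is at most $P(z_1,\dots,z_n,z)$. Being a permutation p-value, $P'$ is valid under exchangeability, although it need not be train-invariant.

\begin{corollary}\label{cor:p}
With the examples chosen as in Theorem~\ref{thm:moments},
\[
  \Ex\,P'(z_1,\dots,z_N,z)\le\e^{v/2}\,P(z_1,\dots,z_n,z).
\]
\end{corollary}

\begin{proof}
Set $\alpha:=P(z_1,\dots,z_n,z)$. Taking for $Q$ the empirical measure of these examples in the definition of validity shows that $\alpha>0$. For the randomness e-predictor $E:=1_{\{P\le\alpha\}}/\alpha$ we have $P'=\alpha U$ on the sequences in question. Apply Theorem~\ref{thm:moments} with $r=1$.
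\end{proof}

\subsection{Mean e-values}

One might suspect that polynomially many additional examples are needed only because we compare predictors on the same data. So let us compare just their \emph{mean e-values},
\[
  \mu_E(Q,z):=\int E(z_1,\dots,z_n,z)\,Q^n(\mathrm{d}z_1,\dots,\mathrm{d}z_n),
\]
with $N$ in place of $n$ for a predictor that has $N$ training examples. For $E=1_{\{P\le\alpha\}}/\alpha$, the number $\alpha\mu_E(Q,z)$ is the probability that $P$ rejects $z$ at level $\alpha$.

\begin{theorem}\label{thm:means}
If $v\le1/4$, then for each randomness e-predictor $E$ the conformal e-predictor $E':=\bar E/\max(1,U)$ satisfies
\begin{equation}\label{eq:two-sided}
  (1-\epsilon)\mu_E(Q,z)\le\mu_{E'}(Q,z)\le\mu_E(Q,z)\quad\text{for all $Q$ and $z$},
\end{equation}
with $\epsilon=\sqrt v$. Conversely, for each $n$ there is a train-invariant randomness e-predictor $E$ such that \eqref{eq:two-sided}, for any exchangeability e-predictor $E'$ with $N$ training examples, implies
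\[
  \epsilon\ge\tfrac13\exp\left(-6(N+1)^2/(n+1)^3\right).
\]
\end{theorem}

Hence all randomness predictors can be reproduced by conformal ones with $\epsilon\to0$ exactly when $N/n^{3/2}\to\infty$.

The right-hand inequality in \eqref{eq:two-sided} ensures that $E'$ gives no more evidence against true labels than $E$ does, on average under each $Q$. Our last result shows that $N/n$ must grow polynomially even if we drop this inequality and accept the loss of any constant factor in the other one.

\begin{theorem}\label{thm:one-sided}
Let $C>0$ and $n\le N=o(n^{4/3})$. For all sufficiently large $n$ there is a train-invariant randomness e-predictor $E$ on a finite example space with the following property. For each exchangeability e-predictor $E'$ with $N$ training examples there are $Q$ and $z$ such that
\[
  \mu_E(Q,z)\ge C\qquad\text{and}\qquad\mu_{E'}(Q,z)\le2.
\]
\end{theorem}

The idea is to hide a label in faint third-order correlations among the parameters of $Q$. With $o(n^{4/3})$ examples these correlations cannot be detected, so an exchangeability predictor does not know which label to bet on. A randomness predictor does not have to detect them. It only needs a nonnegative unbiased estimate of a suitable polynomial in $Q$, however large its variance.

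\section{Conclusion}\label{sec:concl}

Conformal prediction is not universal for labels chosen after inspecting many training examples. We have found the exact loss and the sample size at which it vanishes. Several questions remain.
\begin{itemize}
\item For the one-sided comparison of mean e-values we have not determined the critical exponent. Theorems~\ref{thm:means} and~\ref{thm:one-sided} only place it in $[4/3,3/2]$.
\item The lower bounds in Sect.~\ref{sec:main} use very large label spaces. What replaces \eqref{eq:law} for a given $|\YY|$? Inequality \eqref{eq:class} is one upper bound.
\item Our predictors average over all subsamples. How many evaluations of $E$ are needed for the same guarantees?
\end{itemize}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Set $m:=n+1$ and $f:=n-s$. The product in the theorem telescopes to
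\[
  c:=\frac{m^m\,f!}{m!\,f^f}.
\]

For the upper bound take $E':=\bar E\X$, so that the ratio is at most $U=E\inv$. Condition on the examples seen by $B$ and on its output $y$. Then $s+1$ arguments $u_0,\dots,u_s$ of $E\inv$ are fixed, and the other $f$ are still IID from $Q$. Let $Q':=(fQ+\delta_{u_0}+\dots+\delta_{u_s})/m$. Expand $(Q')^m$ and keep the $m!/f!$ terms in which each of the $s+1$ point masses appears once. Since $E\inv$ is symmetric,
\begin{equation}\label{eq:mix}
  1\ge\int E\inv\dd(Q')^m\ge\frac1c\int E\inv(u_0,\dots,u_s,\cdot)\dd Q^f.
\end{equation}
Hence the loss is at most $c$.

For the lower bound, let $\XX:=\{1,\dots,D\}$, and let $\YY$ consist of a symbol $*$ and all $s$-element subsets of $\XX$. Set $E(z_1,\dots,z_n,x,y):=mc$ if $y_1=\dots=y_n=*\ne y$ and each element of $y$ occurs exactly once among $x_1,\dots,x_n$. Set $E:=0$ otherwise. If $Q$ gives the label $*$ probability $q$, two applications of the AM--GM inequality give
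\[
  Q^m(E>0)\le(1-q)q^n\,\frac{n!}{f!}\,\frac{f^f}{n^n}\le\frac{n!\,f^f}{f!\,m^m}=\frac1{mc}.
\]
So $E$ is a train-invariant randomness e-predictor. Now let the objects be uniform and all true labels be $*$. Let $B$ output $\{x_1,\dots,x_s\}$, or a fixed $s$-element set if these objects are not distinct. With probability at least $1-n^2/D$ all training objects are distinct, and then $E/E'\ge c$ for every conformal $E'$, by \eqref{eq:cap}. Let $D\to\infty$.

\subsection{A lemma on subsamples}

\begin{lemma}\label{lem:main}
Let $w$ be a randomness e-variable on $\ZZ^m$, and let $L=m+\ell$ with $\ell\ge0$. Consider $L$ examples of which $s$ are fixed and the others are IID. Let $W$ be the average of $w$ over all ordered $m$-tuples of distinct positions. Then
\[
  \Ex W\le\exp\left(\frac{sm^2}{(2\ell+1)(\ell+1)}\right).
\]
\end{lemma}

\begin{proof}
Let $f:=L-s$ be the number of random examples and $Q$ their distribution. Let $\nu$ be the sum of the $s$ point masses at the fixed examples. Classify the tuples by the set $A\subseteq\{1,\dots,m\}$ of places occupied by random examples. Allowing repetitions among the fixed examples only adds nonnegative terms, so
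\[
  (L)_m\,\Ex W\le\sum_A(f)_{|A|}\int w\dd\bigl(Q^A\times\nu^{A^c}\bigr).
\]
For any $a>0$ and $0\le j\le m$ we have $(f)_j\le Ha^j$, where
\[
  H:=\prod_{i=0}^{m-1}\max\left(1,\frac{f-i}a\right).
\]
As $(aQ+\nu)/(a+s)$ is a probability measure,
\[
  (L)_m\,\Ex W\le H\int w\dd(aQ+\nu)^m\le H(a+s)^m.
\]
Choose
\[
  p:=\frac{f+1/2}{L+1/2},\qquad a:=p(\ell+1/2),\qquad t:=pm,
\]
so that $f-i-a=t-(i+1/2)$. Define the nonnegative convex function
\[
  \phi(u):=\max\left(\frac sa(t-u),\;u-t\right).
\]
Considering the cases $f-i\ge a$ and $f-i<a$ separately, we get
\[
  \frac{a+s}{L-i}\max\left(1,\frac{f-i}a\right)=1+\frac{\phi(i+1/2)}{L-i}.
\]
Since $L-i\ge\ell+1$ and $\phi(i+1/2)\le\int_i^{i+1}\phi$, multiplying over $i$ yields
\[
  \Ex W\le\exp\left(\frac1{\ell+1}\int_0^m\phi\right).
\]
Finally, $1-p=s/(L+1/2)\le s/(\ell+1/2)$, and so
\[
  \int_0^m\phi=\frac{st^2}{2a}+\frac{(m-t)^2}2
  =\frac{m^2}2\left(\frac{sp}{\ell+1/2}+(1-p)^2\right)\le\frac{sm^2}{2\ell+1}.\qedhere
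\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $Q$ and $B$, let $y$ be the output of $B$, and set $z':=(x_{N+1},y)$. It suffices to bound the expectation of
\[
  U(z_1,\dots,z_N,z')=(1-\tau)W_0+\tau W_1.
\]
Here $W_0$ is the average of $E$ over $(n+1)$-tuples of training examples (this term is absent if $N=n$), and $W_1$ is the average of $E\inv(z',\cdot)$ over $n$-tuples of training examples. Clearly $\Ex W_0\le1$.

By \eqref{eq:mix} with $s=0$, the function $E\inv(z',\cdot)/\e$ is a randomness e-variable on $\ZZ^n$ for every fixed $z'$. Condition on the examples seen by $B$ and on $y$. This fixes $z'$ and $s$ training examples and leaves the others IID. Lemma~\ref{lem:main} with $m=n$ and $L=N$ bounds the conditional expectation of $W_1/\e$ by the exponential in \eqref{eq:upper}.

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}}

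Use the spaces $\XX$ and $\YY$ of Sect.~\ref{app:exact}. For an $s$-element set $y$, let $k$ be the number of $i\le n$ with $x_i\in y$. Set $w_y(x_1,\dots,x_n):=s^k/(s)_k$ if these $k$ objects are distinct, and $w_y:=0$ otherwise. By Maclaurin's inequality, $k$ IID elements of an $s$-element set are distinct with probability at most $(s)_k/s^k$. Conditioning on which objects fall in $y$ therefore shows that $w_y$ is a randomness e-variable on $\XX^n$. Since $(1-q)q^n\le n^n/(n+1)^{n+1}$ for $q\in[0,1]$,
\[
  E(z_1,\dots,z_n,x,y):=(n+1)\left(1+\frac1n\right)^n w_y(x_1,\dots,x_n)\,1_{\{y_1=\dots=y_n=*\ne y\}}
\]
is a randomness e-predictor.

Generate the data and choose $y$ as in Sect.~\ref{app:exact}. With probability at least $1-N^2/D$ the training objects are distinct. In this case $\bar E=(n+1)(1+1/n)^nh$, where
\begin{equation}\label{eq:h}
  h:=\Ex\frac{s^K}{(s)_K}=\frac1{(N)_n}\sum_{k=0}^{\min(n,s)}\binom nk s^k(N-s)_{n-k}
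\end{equation}
and $K$ is the number of elements of $\{1,\dots,s\}$ in a uniformly random $n$-element subset of $\{1,\dots,N\}$. We have $s^k/(s)_k\ge\exp(k(k-1)/(2s))$ and $\Ex K(K-1)=(n)_2(s)_2/(N)_2$. By Jensen's inequality, $h$ is at least the exponential in \eqref{eq:lower}. Now use \eqref{eq:cap} and let $D\to\infty$. This proves the theorem.

In the first case of the corollary, $\ell\sim N$ and $\tau=O(\sqrt{\ln s/s})$. The exponential in \eqref{eq:upper} is at most $s^{(1+o(1))/(2(1+\epsilon)^2)}$, so the bound tends to $1$. In the second case, $\tau\ge s^{-1/2}$ for large $s$. The exponential in \eqref{eq:lower} is at least $s^{(1-o(1))/(2(1-\epsilon)^2)}$, so the bound tends to $\infty$. For $s=N$ the two conditions compare $N\ln N$ with $(1\pm\epsilon)^2n^2$, which gives the threshold $n^2/(2\ln n)$.

\subsection{Proof of Theorem~\ref{thm:moments}}

Set $m:=n+1$. Let $\Phi_r(s)$ be the supremum of $\Ex U^r$ over all ways of fixing at most $s$ of the $N+1$ examples, the others being IID from $Q$. Lemma~\ref{lem:main} gives $\Phi_1(jm)\le\e^{jv/2}$. Write $U^r$ as the average over $m$-tuples $I$ of $E(z_I)U^{r-1}$, and in each term condition on $z_I$. This fixes at most $m$ more examples, so
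\[
  \Phi_r(s)\le\Phi_1(s)\,\Phi_{r-1}(s+m).
\]
By induction, $\Phi_r(m)\le\prod_{j=1}^r\e^{jv/2}=\e^{r(r+1)v/4}$.

Bounding the maximum of the $r$th powers by their sum and applying Jensen's inequality, we see that the left-hand side of \eqref{eq:class} is at most
\[
  \exp\left(\frac{\ln|\YY|}r+\frac{(r+1)v}4\right).
\]
Take $r:=\lceil2\sqrt{\ln|\YY|/v}\,\rceil$.

\subsection{Proof of Theorem~\ref{thm:means}}

The predictor $E'$ is train-invariant and at most $\bar E\X$, so it is conformal. The right-hand inequality in \eqref{eq:two-sided} follows from $E'\le\bar E$. Since $U$ is symmetric,
\[
  \mu_{E'}(Q,z)=\Ex\,\frac{E(z_1,\dots,z_n,z)}{\max(1,U(z_1,\dots,z_N,z))},
\]
where $z_1,\dots,z_N$ are IID from $Q$. For $u\ge0$ and $r\ge1$,
\[
  \frac1{\max(1,u)}\ge1-\ln\max(1,u)\ge1-\frac{u^r}{\e r}.
\]
Take $r:=\lceil v^{-1/2}\rceil$, so that $r(r+1)v\le(1+\sqrt v)(1+2\sqrt v)\le3$. By Theorem~\ref{thm:moments}, $\Ex(U^r\mid z_1,\dots,z_n)\le\e$. Therefore $\mu_{E'}\ge(1-1/r)\mu_E\ge(1-\sqrt v)\mu_E$.

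For the converse we use Paninski's perturbation of the uniform distribution \cite{P}. Set $m:=n+1$, $L:=N+1$, and $k:=\lfloor m/2\rfloor\ge m/3$. Let there be a single object, and identify $\ZZ$ with $\YY:=\{1,\dots,m\}$. Let $E$ be $m^m/m!$ if its arguments are distinct and $0$ otherwise. Then
\[
  \int E\dd Q^m=\prod_{y=1}^m mQ(\{y\})\le1,
\]
with equality for the uniform distribution $Q_0$. For $\omega\in\{-1,1\}^k$, obtain $Q_\omega$ from $Q_0$ by changing the probabilities of $2i-1$ and $2i$ to $(1\pm\omega_i/\sqrt k)/m$, for $i=1,\dots,k$. Then $\int E\dd Q_\omega^m=(1-1/k)^k\le1/\e$. Let $R$ be the average of $Q_\omega^L$ over $\omega$. With $\omega$ and $\omega'$ independent and uniform,
\[
  \int\left(\frac{\mathrm{d}R}{\mathrm{d}Q_0^L}\right)^2\dd Q_0^L
  =\Ex\left(1+\frac2{km}\sum_i\omega_i\omega'_i\right)^L
  \le\cosh^k\frac{2L}{km}\le\exp\frac{6L^2}{m^3}.
\]
The function $V:=1-(E')\inv$ takes values in $[0,1]$. Integrating \eqref{eq:two-sided} over $z\sim Q$ gives $\int V\dd Q_0^L\le\epsilon$ and $\int V\dd R\ge1-1/\e$. By the Cauchy--Schwarz inequality and $V^2\le V$,
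\[
  1/3\le(1-1/\e)^2\le\epsilon\exp(6L^2/m^3).
\]

\subsection{Proof of Theorem~\ref{thm:one-sided}}

Fix a power of two $J\ge\max(2,4C)$, and let $k$ be the largest multiple of $J$ with $5k\le n$. Define $\sigma>0$ by $k\sigma^4=96\ln J$. For large $n$ we have $k\ge J$ and $\sigma<1$. By repeating the columns of a $J\times J$ Hadamard matrix, choose $\omega^1,\dots,\omega^J\in\{-1,1\}^k$, any two of which differ in $k/2$ coordinates. Set
\[
  \XX:=\{1,\dots,k\}\times\{-1,1\}^3,\qquad\YY:=\{1,\dots,J\}.
\]
An object thus consists of a \emph{block} and three signs $\xi,\eta,\zeta$.

We first construct $E$. For $\omega=\pm1$ let
\[
  F_\omega(a,b,c):=(a^2-\sigma^2)^2+(b^2-\sigma^2)^2+(c-\omega ab)^2.
\]
Then
\begin{equation}\label{eq:gap}
  F_1+F_{-1}\ge2\left((a^2-\sigma^2)^2+(b^2-\sigma^2)^2+a^2b^2\right)\ge\sigma^4/2,
\end{equation}
as is seen by considering whether $\min(a^2,b^2)\le\sigma^2/2$. If $(\xi_t,\eta_t,\zeta_t)$, $t=1,\dots,4$, are IID sign triples with mean $(a,b,c)$, then
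\begin{align*}
  \hat F_\omega:={}&(\xi_1\xi_2-\sigma^2)(\xi_3\xi_4-\sigma^2)+(\eta_1\eta_2-\sigma^2)(\eta_3\eta_4-\sigma^2)\\
  &+(\zeta_1-\omega\xi_1\eta_2)(\zeta_3-\omega\xi_3\eta_4)
\end{align*}
has mean $F_\omega(a,b,c)$ and is at most $12$. Split $x_1,\dots,x_{4k}$ into $k$ consecutive quadruples, and set
\[
  w_j:=\prod_{i=1}^k k^4\,1_{\{\text{the $i$th quadruple lies in block $i$}\}}\left(1-\hat F_{\omega^j_i}/12\right)\ge0,
\]
where $\hat F$ in the $i$th factor is computed from the $i$th quadruple.

Consider any $Q$. Let $\pi_i$ be the probability of block $i$, and let $\theta_i$ be the mean of the sign triple given this block (zero if $\pi_i=0$). The expectation of $w_j$ is
\[
  g_j=\prod_{i=1}^k(k\pi_i)^4\left(1-\frac{F_{\omega_i^j}(\theta_i)}{12}\right)
  \le\exp\left(-\frac1{12}\sum_{i=1}^kF_{\omega_i^j}(\theta_i)\right)\le1,
\]
because $\prod_i(k\pi_i)\le1$. For $j\ne j'$, \eqref{eq:gap} gives $g_jg_{j'}\le\exp(-k\sigma^4/48)=J^{-2}$. At most one $g_j$ can therefore exceed $1/J$, and so $\sum_jg_j\le2$.

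Let $n_j$ be the number of occurrences of $j$ among $y_{4k+1},\dots,y_{5k}$, and define
\[
  E(z_1,\dots,z_n,x,j):=\frac{w_j}2\cdot\frac{k+1}{n_j+1}.
\]
The last factor is a standard conformal e-value (see, e.g., \cite[Sect.~A.1]{VW}). It is independent of $w_j$, and if the label $j$ has probability $q_j>0$, its expectation is $(1-(1-q_j)^{k+1})/q_j$. Hence $\int E\dd Q^{n+1}\le\frac12\sum_jg_j\le1$. Averaging $E$ over permutations of the training examples makes it train-invariant without changing $\mu_E$.

Next we construct the distributions. For $\alpha,\beta,\gamma\in\{-1,1\}^k$, define $Q_{\alpha\beta\gamma}$ as follows. The block is uniform; given block $i$, the three signs are independent with means $\sigma\alpha_i$, $\sigma\beta_i$, and $\sigma^2\gamma_i$; and the label is uniform and independent of the object. Say that $Q_{\alpha\beta\gamma}$ has \emph{type} $j$ if $\gamma_i=\omega^j_i\alpha_i\beta_i$ for all $i$. For $Q$ of type $j$ we have $g_j=1$ and $(1-1/J)^{k+1}\le1/2$, so
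\begin{equation}\label{eq:large}
  \mu_E(Q,(x,j))\ge J/4\ge C\quad\text{for all }x.
\end{equation}

Set $L:=N+1$. Let $R_0$ be the average of $Q_{\alpha\beta\gamma}^L$ over all $\alpha,\beta,\gamma$, and let $R_j$ be the average over the distributions of type $j$. We claim that the total variation distance between $R_j$ and $R_0$ tends to $0$.

The blocks and labels of the $L$ examples have the same distribution under both measures. Condition on them, and let $L_i$ be the number of examples in block $i$. Different blocks are then independent under both measures. The prior of $(\alpha_i,\beta_i,\gamma_i)$ defining $R_j$ has density $1+\omega^j_i\alpha_i\beta_i\gamma_i$ with respect to the uniform prior. Hence the likelihood ratio in block $i$ is $1+\omega^j_i\hat\alpha_i\hat\beta_i\hat\gamma_i$, where the hats denote posterior means under $R_0$. These three posterior means are independent under $R_0$. If $p_\pm$ is the probability mass function of the $L_i$ signs $\xi$ given $\alpha_i=\pm1$, then
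\[
  \Ex\hat\alpha_i^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum\left(\sqrt{p_+}-\sqrt{p_-}\right)^2
  =2\left(1-(1-\sigma^2)^{L_i/2}\right)\le2L_i\sigma^2.
\]
Likewise $\Ex\hat\beta_i^2\le2L_i\sigma^2$ and $\Ex\hat\gamma_i^2\le2L_i\sigma^4$. So the $\chi^2$ divergence in block $i$, and with it the Kullback--Leibler divergence, is at most $8L_i^3\sigma^8$. Since $L_i$ is binomial with mean $L/k\ge1$, we have $\Ex L_i^3\le5(L/k)^3$. The chain rule gives
\[
  \mathrm{KL}(R_j\,\|\,R_0)\le40\,\sigma^8L^3/k^2=O(N^3/n^4)\to0,
\]
and the claim follows from Pinsker's inequality.

Finally, let $E'$ be an exchangeability e-predictor, and set $V_j:=(E'\,1_{\{y_{N+1}=j\}})\inv$. These functions are nonnegative and sum to at most $1$, so $\int V_j\dd R_0\le1/J$ for some $j$. By the claim, $\int V_j\dd R_j\le2/J$ for all $n$ beyond a bound that does not depend on $E'$. But $J\int V_j\dd R_j$ is a weighted average of $\mu_{E'}(Q,(x,j))$ over objects $x$ and distributions $Q$ of type $j$. One of these values is therefore at most $2$, which together with \eqref{eq:large} completes the proof.

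\section{Dropping train-invariance}\label{app:general}

In the main part of the paper both predictors were given all $N$ training examples. We can make the task of exchangeability prediction look easier in two ways. First, let the competitor be
\[
  \tilde E(z_1,\dots,z_N,z):=E(z_1,\dots,z_n,z),
\]
which ignores the additional examples. Second, let $E'$ be any exchangeability e-predictor, so that it knows which examples $E$ has used and is not subject to \eqref{eq:cap}. Let $\tilde\rho$ be defined as $\rho$ with these two changes.

\begin{theorem}\label{thm:general}
The bound \eqref{eq:upper} also holds for $\loss_s(\tilde E,\tilde E\X)$. If $s$ is a positive multiple of $n$, the bound \eqref{eq:lower} also holds for $\tilde\rho(n,N,s)$.
\end{theorem}

Thus the thresholds $n^{3/2}/\sqrt{\ln n}$ for $s=n$ and $n^2/(2\ln n)$ for $s=N$ are unchanged. (For the latter, use monotonicity in $s$ and the lower bound for $s=n\lfloor N/n\rfloor$.) The label used for Theorem~\ref{thm:lower} names the examples that $B$ has seen. The proof below replaces it by a random colouring, which conceals them.

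\begin{proof}
Since $\tilde E\inv=U$, the upper bound was proved in Sect.~\ref{app:upper}.

Let $s=dn$ and $\XX:=\{1,\dots,D\}$, and let $\YY$ consist of $*$ and all colourings $y:\XX\to\{1,\dots,n\}$. Set $E:=A:=(n+1)^{n+1}/n!$ if $y_1=\dots=y_n=*\ne y$ and $x_1,\dots,x_n$ have distinct colours under $y$. Set $E:=0$ otherwise. If the label $*$ has probability $q$, then $\int E\dd Q^{n+1}\le A(1-q)q^n\,n!/n^n\le1$.

Fix an exchangeability e-predictor $E'$. Let the objects be uniform and the true labels be $*$. Set $G_1:=\{1,\dots,n\}$, and choose disjoint $n$-element sets $G_2,\dots,G_d\subseteq\{n+1,\dots,N\}$ uniformly at random. If the objects in these $s$ positions are distinct, let $y$ be uniform among the colourings that give distinct colours to the objects within each $G_i$; otherwise let $y$ be a fixed colouring. Each choice of the $G_i$ defines an $s$-adaptive kernel. It therefore suffices to bound from below the expected ratio with the $G_i$ random.

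Condition on the training objects being distinct. Let $T$ be their set, and let $T_c$ be the number of them having colour $c$. The probability of $(x_1,\dots,x_{N+1},y)$ is zero unless $x_1,\dots,x_n$ have distinct colours. If they do, it is proportional to the number $\prod_c(T_c-1)_{d-1}$ of compatible choices of $G_2,\dots,G_d$, which depends only on $T$ and $y$. Given $T$, $x_{N+1}$, and $y$, the training sequence is thus uniform on $n!\,(N-n)!\prod_cT_c$ orderings of $T$. On each of them $\tilde E=A$, and the values of $E'$ on them sum to at most $(N+1)!$. By Jensen's inequality, the conditional expectation of $\tilde E/E'$ is at least
\[
  \frac{A\,n!\,(N-n)!\prod_cT_c}{(N+1)!}=\left(1+\frac1n\right)^n\tau\,\frac{n^n\prod_cT_c}{(N)_n}.
\]
Now $T_c=d+X_c$, where $(X_1,\dots,X_n)$ is multinomial with $N-s$ trials and equal probabilities. The product of any $j$ different $X_c$ has mean $(N-s)_j/n^j$. Expanding the product gives
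\[
  \Ex\,n^n\prod_cT_c=\sum_{k=0}^n\binom nk s^k(N-s)_{n-k}=(N)_n\,h,
\]
with $h$ as in \eqref{eq:h}. It remains to use the lower bound on $h$ and let $D\to\infty$.
\end{proof}

\end{document}
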